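# Exact cluster-size thresholds for the identifiability of additive shape invariant models under arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurons recorded during a behavioral task respond to several stimuli in quick succession, each with its own latencies, so the responses overlap. Zhang and Chen (2024) described such data by an additive shape invariant mixture model. They proved it identifiable when the stimulus times are randomized richly enough for every neuron to be decomposed on its own. We determine how many neurons per cluster are needed under an arbitrary design, including one with no randomization. The answer is a number $\kappa$ computed from the stimulus times. If every cluster has more than $\kappa$ members, then the clusters, responses and latencies are identifiable for all non-zero response shapes and all latencies outside finitely many hyperplanes. If some cluster has fewer than $\kappa$ members, and long responses are allowed, no parameter is identifiable. With exactly $\kappa\ge2$ members, identifiability fails for some shapes but, apart from one explicit exception, holds for generic ones. For $M$ stimuli and $R$ generic trials, $\kappa=\max(1,M/R)$.

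## 1 Introduction

A single electrophysiological session can follow hundreds of neurons through the same sequence of stimuli. In the experiment of Steinmetz et al. (2019), for example, a visual grating is followed by an auditory cue, and a spike train may contain the responses to both. The analyst wants to separate these responses, remove the latency of each neuron, and group the neurons that respond alike. Zhang and Chen (2024) introduced a model for these three tasks. Their main results, Propositions 1 and 2, establish its identifiability provided that a Gram matrix of the stimulus times is invertible at every non-zero frequency.

This condition is restrictive. With $M\ge2$ stimuli it requires at least $M$ different timing patterns, and it fails whenever the stimulus times lie on a grid. It also makes no use of the differences in latency between neurons, which displace the responses relative to one another much as randomization does. The difficulty in using these differences is that they are unknown, as is the set of neurons that share a response.

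Related problems have been studied separately. Overlapping evoked responses with known timing are separated by linear methods (Zhang, 1998; Ehinger and Dimigen, 2019). Shape invariant models allow unknown shifts of a single component (see, e.g., Bigot and Gadat, 2010). Shifted factor analysis (Harshman et al., 2003) allows unknown shifts of several components, but has neither a design nor clusters.

In this paper, we attach to every design an index $\kappa\in[1,M]$ and show that it is the exact threshold for the size $n_{\min}$ of the smallest cluster.

| Regime | Identifiability |
|---|---|
| $\kappa=1$ (includes the designs of Zhang and Chen) | all components and all latencies |
| $n_{\min}>\kappa$ | all non-zero components, almost all latencies |
| $n_{\min}=\kappa\ge2$ | generic components and almost all latencies, with one exception; not all components |
| $n_{\min}<\kappa$ | never |

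Section 2 treats a single cluster, and Section 3 treats unknown clusters. Section 4 computes $\kappa$ for concrete designs, and Section 5 discusses limitations. All proofs are given in the Supplementary Materials.

## 2 Additive shape invariant model

### 2.1 Model

Write $S^vf(t)\equiv f(t-v)$, fix $T_0,V,W>0$, and let $\mathcal F$ be the set of real functions in $L^2(\mathbb R)$ that vanish outside $(0,T_0)$. A *design* is a non-empty set $\mathcal W\subseteq[0,W]^M$ of known vectors of stimulus times. It may be a finite list of trials or the support of a randomization scheme. The intensity of subject $i\in[n]$ under $\mathbf w\in\mathcal W$ is

$$\lambda_i(t,\mathbf w)=a+\sum_{m\in[M]}S^{v_{i,m}+w_m}f_m(t),\qquad t\in[0,T].\tag{1}$$

The parameter $\boldsymbol\theta=(a,\mathbf f,\mathbf v)$ ranges over $\Theta_0\equiv[0,\infty)\times\mathcal F^M\times[0,V]^{n\times M}$. It consists of the baseline, the components and the latencies.

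For $J\subseteq[M]$, define

$$\operatorname{rk}(J)\equiv\max_{\xi\in\mathbb R}\ \operatorname{rank}\big(e^{-\mathrm j2\pi\xi w_m}\big)_{\mathbf w\in\mathcal W,\,m\in J},\qquad\kappa\equiv\max_{\emptyset\ne J\subseteq[M]}\frac{|J|}{\operatorname{rk}(J)},$$

where $\mathrm j$ is the imaginary unit. We call $\kappa$ the *confounding index* of the design. Stimuli $l$ and $m$ are *locked* if $w_l-w_m$ is constant on $\mathcal W$. A permutation $\pi$ of $[M]$ is *admissible* if $\pi(m)$ is locked to $m$ for every $m$.

### 2.2 Identifiability

Let $\boldsymbol\theta^*$ be the true parameter. We say that $\boldsymbol\theta$ *reproduces* $\boldsymbol\theta^*$ if the two give the same intensities for all $i$, all $\mathbf w\in\mathcal W$ and almost all $t\in[0,T]$. We say that they *agree on subject $i$* if $a=a^*$ and, for some admissible $\pi_i$,

$$S^{v_{i,m}+w_m}f_m=S^{v^*_{i,\pi_i(m)}+w_{\pi_i(m)}}f^*_{\pi_i(m)}\qquad\text{for all }m\in[M],\ \mathbf w\in\mathcal W.\tag{2}$$

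Finally, $\boldsymbol\theta^*$ is *identifiable* if every $\boldsymbol\theta\in\Theta_0$ that reproduces it agrees with it on all subjects. No genericity is required of the competitor $\boldsymbol\theta$.

If no two distinct stimuli are locked, (2) determines each component up to a shift, and the latencies of each non-zero component up to a constant. These are the conclusions of Zhang and Chen (2024). Locked stimuli may in addition exchange labels. The exchange is the same for all subjects unless two locked components are translates of each other.

The boundary case needs one more notion. Let $\mathcal A$ be the commutative ring of finite real linear combinations of shift operators. A finite family $(h_\alpha)$ in $\mathcal F$ is *saturated* if

$$\Delta g=\sum_\alpha P_\alpha h_\alpha\quad\Longrightarrow\quad\Delta\text{ divides every }P_\alpha\text{ in }\mathcal A,$$

whenever $\Delta\in\mathcal A\setminus\{0\}$, $P_\alpha\in\mathcal A$, and $g\in L^2(\mathbb R)$ has compact support. Lemma 5 shows that saturated families are generic, in that they form a dense $G_\delta$ set. It also gives an explicit class of them: responses that are smooth after onset and have linearly independent Taylor series at onset.

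**Proposition 1.** *Suppose that*

**(A1)** $T>T_0+V+W$.

*Then the following statements hold for $\boldsymbol\theta^*\in\Theta_0$.*

**(P1)** *If $\kappa=1$, then $\boldsymbol\theta^*$ is identifiable.*

**(P2)** *If $n>\kappa$ and no $f^*_m$ is zero, then $\boldsymbol\theta^*$ is identifiable whenever $\mathbf v^*$ avoids a finite union of affine hyperplanes that depends only on $\mathbf f^*$ and $\mathcal W$.*

**(P3)** *Let $n=\kappa\ge2$, and if $\kappa=2$ suppose that no two distinct stimuli are locked. If $\mathbf f^*$ is saturated, then $\boldsymbol\theta^*$ is identifiable whenever $\mathbf v^*$ avoids a countable union of affine hyperplanes that depends only on $\mathcal W$.*

*Suppose in addition that*

**(A2)** $T_0>M(V+W)$.

**(P4)** *If $n=\kappa\ge2$, there are non-zero smooth components $\mathbf f^*$ such that, for almost every $\mathbf v^*$, the parameter $\boldsymbol\theta^*$ is not identifiable.*

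**(P5)** *If $n<\kappa$, then no $\boldsymbol\theta^*$ is identifiable.*

Assumption (A1) is the no-censoring condition of Zhang and Chen, made strict so that the baseline can be read from the end of the window. Assumption (A2) is used only for the negative statements. Some such condition is needed there, because responses confined to disjoint time windows can be read off one at a time.

**Remark 1.** Under (A1) and (A2), none of the following provisos can be deleted.

(a) If $\kappa>1$, identifiability fails when all subjects have the same latencies. Thus $\kappa=1$ is necessary and sufficient for *every* parameter to be identifiable.

(b) If $\kappa>1$, identifiability fails for every $n$ when $f_2^*=\dots=f_M^*=0$.

(c) If $n=2$ and two distinct stimuli are locked, identifiability fails for some saturated $\mathbf f^*$ and almost every $\mathbf v^*$.

The proofs of Proposition 1 and Remark 1 are in Section A.

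### 2.3 Connections with existing results

Firstly, the invertibility condition of Zhang and Chen (2024) implies $\kappa=1$; see Proposition 3. Statement (P1) is a modest refinement of their frequency-domain argument. The other statements concern designs under which no subject can be decomposed on its own, so that argument does not apply.

Secondly, when $\mathcal W$ is a single point, (1) is a shifted factor model with unit loadings. Harshman et al. (2003) argued, and supported by simulation, that independently varying shifts make such models unique. The idea that unknown shifts help identification is theirs. Heurtebise et al. (2023) prove identifiability of subject-specific delays for independent non-Gaussian sources, with as many channels per subject as sources. Domanov and De Lathauwer (2016) give generic uniqueness conditions for finite-dimensional structured factorizations. Here each subject has one channel, and the components in (P2) are arbitrary non-zero functions.

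Lastly, the proofs draw on classical ideas. The index $\kappa$ is the fractional covering number of a matroid. The inequality $n\ge\kappa$ is the partition criterion of Horn (1955) and Edmonds (1965), and Lemma 1 is the usual representation of a matroid union (Piff and Welsh, 1970). This settles the problem when generic latencies are *known*. For unknown latencies, Lemma 2 differentiates an identity among exponentials and counts transcendence degrees, in the manner of Ax (1971). Its factorization step resembles the Horn–Kapranov uniformization (Kapranov, 1991; Huh, 2014).

## 3 Additive shape invariant mixture model

### 3.1 Model

Now let subject $i$ belong to an unknown cluster $z_i\in[K]$, so that

$$\lambda_i(t,\mathbf w)=a_{z_i}+\sum_{m\in[M]}S^{v_{i,m}+w_m}f_{z_i,m}(t).\tag{3}$$

The parameter $\boldsymbol\theta=(\mathbf z,\mathbf a,\mathbf f,\mathbf v)$ ranges over $\Theta_1\equiv[K]^n\times[0,\infty)^K\times\mathcal F^{K\times M}\times[0,V]^{n\times M}$. The $K$ true clusters are non-empty, and $n_{\min}$ denotes the size of the smallest. The clusters of a competitor may have any sizes, including zero.

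### 3.2 Identifiability

Agreement on subject $i$ is defined as before, with each parameter using the baseline and components of the cluster to which it assigns $i$. We call $\boldsymbol\theta^*$ identifiable if every $\boldsymbol\theta\in\Theta_1$ that reproduces it induces the same partition of $[n]$ and agrees with it on all subjects. The following is our main result.

**Proposition 2.** *Suppose that (A1) holds, and that*

**(A3)** *for $k\ne k'$, either $a^*_k\ne a^*_{k'}$, or there is no admissible $\pi$ such that $f^*_{k',m}$ is a translate of $f^*_{k,\pi(m)}$ for every $m$.*

*Then the following statements hold for $\boldsymbol\theta^*\in\Theta_1$.*

**(P6)** *If $\kappa=1$, then $\boldsymbol\theta^*$ is identifiable.*

**(P7)** *If $n_{\min}>\kappa$ and no $f^*_{k,m}$ is zero, then $\boldsymbol\theta^*$ is identifiable whenever $\mathbf v^*$ avoids a finite union of affine hyperplanes that depends only on $\mathbf z^*$, $\mathbf f^*$ and $\mathcal W$.*

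**(P8)** *Let $n_{\min}=\kappa\ge2$, and if $\kappa=2$ suppose that no two distinct stimuli are locked. If the family of all $KM$ true components is saturated, then $\boldsymbol\theta^*$ is identifiable whenever $\mathbf v^*$ avoids a countable union of affine hyperplanes that depends only on $\mathcal W$.*

**(P9)** *Suppose also that (A2) holds. If $n_{\min}<\kappa$, then $\boldsymbol\theta^*$ is not identifiable. For every $\mathbf z^*$ with $n_{\min}=\kappa\ge2$, there are baselines and non-zero components satisfying (A3) for which identifiability fails for almost every $\mathbf v^*$.*

The thresholds do not depend on $K$, and they are the same as if the cluster memberships were known. In (P6)–(P8), no model with fewer than $K$ clusters reproduces the intensities. Assumption (A3) says only that different clusters differ by more than the ambiguities allowed in (2). For the designs of Zhang and Chen it is weaker than their separation assumption, since clusters may differ in their baselines alone. Proposition 2 is proved in Section B.

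## 4 Application to experimental design

**Proposition 3.**

**(P10)** *Let $\mathcal W$ be the support of a random vector $\mathbf w$, and put $\boldsymbol\eta(\xi)\equiv(e^{-\mathrm j2\pi\xi w_m})_{m\in[M]}$. Then $\kappa=1$ if and only if $\mathbb E[\overline{\boldsymbol\eta(\xi)}\boldsymbol\eta(\xi)^\top]$ is invertible for at least one $\xi$.*

**(P11)** *A design of $R$ trials $(w_{r,m})_{m\in[M]}$, $r\in[R]$, has $\kappa\ge\max(1,M/R)$. Equality holds for almost every such design. It also holds when $w_{r,m}=s_r\tau_m$ with distinct $s_1,\dots,s_R$ and distinct $\tau_1,\dots,\tau_M$.*

By (P10), invertibility at one frequency replaces invertibility at all non-zero frequencies. This matters when stimuli are timed by a clock. If $M\ge2$ and all stimulus times are multiples of $\delta$, the Gram matrix has rank one at $\xi=1/\delta$, although $\kappa$ may well equal one.

By (P11), neurons can be traded for trials. Suppose that one sequence of stimuli is played at $R$ different speeds. Then (P7) applies as soon as

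$$n_{\min}R>M,$$

and (P9) excludes $n_{\min}R<M$. For twelve stimuli and three speeds, five neurons per cluster suffice for all non-zero components, four suffice for generic components, and three never suffice. With two stimuli, as in Steinmetz et al. (2019), any two distinct delays give $\kappa=1$, and a fixed delay gives $\kappa=2$.

## 5 Discussion

We have found the cluster size at which the additive shape invariant mixture model becomes identifiable under any given design. Several questions remain. First, as in Zhang and Chen (2024), the results concern exact intensities. They give no rates of estimation, and accuracy may be poor near the exceptional hyperplanes. Second, at $n_{\min}=\kappa$ saturation is a sufficient condition, and we have not described all identifiable components. Third, we have not treated censored responses, nor characterized which patterns of zero components are harmless when $\kappa>1$.

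---

# Supplementary Materials

## A Proof of Proposition 1

### Notation and reduction

In the frequency domain, $P=\sum_sc_sS^s\in\mathcal A$ acts as multiplication by its *symbol* $\sum_sc_se^{-\mathrm j2\pi\xi s}$. The symbol is entire, and it vanishes identically only if all $c_s$ are zero. Hence $\mathcal A$ is an integral domain, and $Pf=0$ with $f\in L^2(\mathbb R)$ implies $P=0$ or $f=0$. Let $\mathcal Q$ be the fraction field of $\mathcal A$. Then $L^2(\mathbb R)$ embeds in the $\mathcal Q$-vector space $\mathcal U\equiv\mathcal Q\otimes_{\mathcal A}L^2(\mathbb R)$ of fractions $f/P$.

For a $\mathbb Q$-subspace $\Gamma\subset\mathbb R$, let $\mathcal Q_\Gamma$ be the subfield generated by $\mathbb R$ and the $S^s$ with $s\in\Gamma$. Numbers $s_1,\dots,s_N$ are *independent modulo $\Gamma$* if their images in $\mathbb R/\Gamma$ are linearly independent over $\mathbb Q$. In that case $S^{s_1},\dots,S^{s_N}$ are algebraically independent over $\mathcal Q_\Gamma$. Indeed, after denominators are cleared, distinct monomials in a polynomial relation involve shifts from distinct cosets of $\Gamma$. If $\Gamma$ is countable, independence modulo $\Gamma$ fails only on a countable union of hyperplanes.

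Passing to symbols in each minor shows that $\operatorname{rk}(J)$ is the rank over $\mathcal Q$ of the columns $J$ of $(S^{w_m})_{\mathbf w\in\mathcal W,m\in[M]}$. Put $\rho\equiv\operatorname{rk}([M])$, and fix $\mathbf w_1,\dots,\mathbf w_\rho\in\mathcal W$ whose rows span the row space. Let $\Gamma_0$ be the $\mathbb Q$-span of their entries, and define

$$\omega_m\equiv(S^{w_{r,m}})_{r\in[\rho]},\qquad\mathbf E(\mathbf v)\equiv\big(S^{v_{i,m}+w_{r,m}}\big)_{(i,r)\in[n]\times[\rho],\ m\in[M]}.$$

Then $\operatorname{rk}(J)$ is the rank of $(\omega_m)_{m\in J}$. Stimuli $l$ and $m$ are locked exactly when $\omega_l$ and $\omega_m$ are proportional.

Every shifted component vanishes outside $(0,T_0+V+W)$. By (A1), a parameter with latencies $\mathbf u$ and components $\mathbf g$ therefore reproduces $\boldsymbol\theta^*$ if and only if the baselines are equal and

$$\sum_m\omega_mS^{u_{i,m}}g_m=\sum_m\omega_mS^{v_{i,m}}h_{i,m},\qquad i\in[n],\tag{4}$$

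where $\mathbf v=\mathbf v^*$ and $h_{i,m}$ is the $m$-th true component of subject $i$. Our aim is to find permutations $\pi_i$ such that

$$\omega_mS^{u_{i,m}}g_m=\omega_{\pi_i(m)}S^{v_{i,\pi_i(m)}}h_{i,\pi_i(m)},\qquad i\in[n],\ m\in[M].\tag{5}$$

If the $h_{i,m}$ are non-zero, (5) makes $\omega_m$ and $\omega_{\pi_i(m)}$ proportional. Then $\pi_i$ is admissible, and the first coordinate of (5) gives (2).

### Statements (P1)–(P3)

If $\kappa=1$, the $\omega_m$ are linearly independent. So (4) gives $S^{u_{i,m}}g_m=S^{v_{i,m}}h_{i,m}$ for each subject separately, which proves (P1). Statement (P2) follows from Lemma 3, and (P3) follows from Lemma 4 with $K=1$.

### Statement (P5)

Choose $J$ with $|J|>n\operatorname{rk}(J)$. The columns $J$ of $\mathbf E(\mathbf v^*)$ have rank at most $n\operatorname{rk}(J)$, so $\mathbf E(\mathbf v^*)$ has rank less than $M$. By Cramer's rule it has a non-zero kernel vector $(P_m)$ whose entries are zero or signed minors. All shifts in these minors lie in $[0,M(V+W)]$.

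Let $\psi\neq0$ be smooth and supported in $(0,T_0-M(V+W))$. Then $f_m\equiv f^*_m+\epsilon P_m\psi$ belongs to $\mathcal F$, and $(a^*,\mathbf f,\mathbf v^*)$ reproduces $\boldsymbol\theta^*$ for every real $\epsilon$. Agreement on a subject would imply $\sum_m\|f_m\|^2=\sum_m\|f^*_m\|^2$, which holds for at most two values of $\epsilon$. This proves (P5).

### Statement (P4)

Choose $J$ with $|J|=n\operatorname{rk}(J)$, and choose $\operatorname{rk}(J)$ trials whose rows span the row space of $(\omega_m)_{m\in J}$. Let $\mathbf E_J(\mathbf v)$ be the square submatrix of $\mathbf E(\mathbf v)$ given by these trials and the columns $J$. By Lemma 1 we can fix $\mathbf u\in[0,V]^{n\times M}$ with $\Delta\equiv\det\mathbf E_J(\mathbf u)\ne0$.

Take functions $\psi_1,\dots,\psi_M$ like $\psi$ above, and put $f^*_m\equiv\Delta\psi_m$. Given $\mathbf v^*$, define a competitor by changing only the columns in $J$:

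$$v_{i,m}\equiv u_{i,m}\quad(m\in J),\qquad(f_m)_{m\in J}\equiv\operatorname{adj}\{\mathbf E_J(\mathbf u)\}\,\mathbf E_J(\mathbf v^*)\,(\psi_m)_{m\in J}.$$

All these functions lie in $\mathcal F$, and $\mathbf E_J(\mathbf u)(f_m)_{m\in J}=\mathbf E_J(\mathbf v^*)(f^*_m)_{m\in J}$. The equations for the other trials are linear combinations of these. Hence the competitor reproduces $\boldsymbol\theta^*$.

Suppose that it agrees with $\boldsymbol\theta^*$ on subjects 1 and 2. Fix $m\in J$, and put $l=\pi_1(m)$ and $l'=\pi_2(m)$. Equation (2) expresses $f_m$ as a translate of both $f_l^*$ and $f^*_{l'}$. A non-zero $L^2$ function has no non-zero period, so

$$(v^*_{1,l}-v^*_{2,l'})-(v_{1,m}-v_{2,m})=c_{l,l'},\tag{6}$$

where $c_{l,l'}$ depends only on $\mathbf f^*$ and $\mathcal W$. As $v_{1,m}$ and $v_{2,m}$ are fixed, this confines $\mathbf v^*$ to finitely many hyperplanes. This proves (P4). $\square$

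### Proof of Remark 1

If $\kappa>1$, then $\rho<M$. In case (a), $\mathbf E(\mathbf v^*)$ has rank $\rho$, and the proof of (P5) applies. In case (b), first replace each $v^*_{i,m}$ by $v^*_{i,1}$. This leaves the intensities unchanged and again gives rank $\rho$, so the same perturbation applies.

For (c), let $w_2-w_1=c$ on $\mathcal W$. Shifting one member preserves saturation, so Lemma 5(i) and (A2) provide a saturated $\mathbf f^*$ with $f_2^*$ supported in $(V+W,T_0-V-W)$. Put $\delta_i\equiv(v^*_{i,2}-v^*_{i,1})/2$ and

$$v_{i,2}\equiv v^*_{i,1}+\delta_i,\qquad f_1\equiv f_1^*-S^{c+\delta_1+\delta_2}f_2^*,\qquad f_2\equiv(S^{\delta_1}+S^{\delta_2})f_2^*,$$

leaving everything else unchanged. This parameter lies in $\Theta_0$. It reproduces $\boldsymbol\theta^*$ because $f_1+S^{c+\delta_i}f_2=f_1^*+S^{c+2\delta_i}f_2^*$ for $i=1,2$. Agreement would imply (6) with $m=2$, which is a non-trivial affine equation in $\mathbf v^*$. $\square$

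## B Proof of Proposition 2

Put $n_0=1$ for (P6), $n_0=\lfloor\kappa\rfloor+1$ for (P7), and $n_0=\kappa$ for (P8). Every true cluster has at least $n_0$ members.

For each set of $n_0$ subjects, take $h_{i,m}=f^*_{z_i^*,m}$. In case (P7), exclude the latencies in the exceptional set of Lemma 3. In case (P8), exclude those that are dependent modulo $\Gamma_0$. There are finitely many sets of subjects, so the excluded set has the stated form.

Let $\boldsymbol\theta$ reproduce $\boldsymbol\theta^*$. Call a cluster of $\boldsymbol\theta$ *large* if it has at least $n_0$ members, and *small* otherwise.

We first show that each large cluster lies within a true cluster. By (A1), the baselines agree subject by subject, and any $n_0$ members of a large cluster satisfy (4). The argument for (P1), Lemma 3 or Lemma 4 then shows that $\boldsymbol\theta$ agrees with $\boldsymbol\theta^*$ on every member. If $i$ and $i'$ are two members, then $a^*_{z^*_i}=a^*_{z^*_{i'}}$. Moreover, $f^*_{z_i^*,\pi_i(m)}$ and $f^*_{z_{i'}^*,\pi_{i'}(m)}$ are both translates of $f_{z_i,m}$ for each $m$. Assumption (A3) gives $z_i^*=z^*_{i'}$.

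Next, suppose that exactly $k_0$ true clusters contain no large cluster. Their members number at least $k_0n_0$, and all of them lie in small clusters. Each of the other $K-k_0$ true clusters contains a large cluster, so there are at most $k_0$ small clusters. Hence $k_0n_0\le k_0(n_0-1)$, and so $k_0=0$. Thus all $K$ clusters of $\boldsymbol\theta$ are large, with one inside each true cluster, and the partitions coincide. This proves (P6)–(P8).

For (P9), apply (P5) or (P4) to a smallest cluster and leave the other clusters unchanged. In the second case, give the other clusters any non-zero components, and choose distinct baselines to ensure (A3). $\square$

## C Proof of Proposition 3

A vector $\mathbf x$ lies in the kernel of the Gram matrix if and only if $\boldsymbol\eta(\xi)^\top\mathbf x=0$ almost surely. By continuity, this is equivalent to the same equation at every point of $\mathcal W$. The Gram matrix is therefore invertible for some $\xi$ exactly when $\operatorname{rk}([M])=M$, that is, when $\kappa=1$. This proves (P10).

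For (P11), we always have $\operatorname{rk}(J)\le\min(|J|,R)$. Equality holds for all $J$ if no minor of $(e^{-\mathrm j2\pi\xi w_{r,m}})$ vanishes identically in $\xi$. For almost every design, the terms in the expansion of a minor have distinct exponents and cannot cancel. If $w_{r,m}=s_r\tau_m$, a minor is an entire function whose value at $\xi=\mathrm j/(2\pi)$ is a minor of $(e^{s_r\tau_m})$. This value is non-zero, because by Rolle's theorem a non-zero real exponential sum with $d$ terms has at most $d-1$ real zeros. $\square$

## D Auxiliary Lemmas

**Lemma 1.** *If $n\ge\kappa$ and the entries of $\mathbf v$ are independent modulo $\Gamma_0$, then $\mathbf E(\mathbf v)$ has rank $M$.*

*Proof.* We use the following theorem of Horn (1955) and Edmonds (1965). A finite family of vectors can be partitioned into $n$ linearly independent, possibly empty, subfamilies if and only if every subfamily has size at most $n$ times its rank.

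Let $J_1,\dots,J_n$ be such a partition of the $\omega_m$. The matrix with blocks $x_{i,m}\omega_m$ has rank $M$ at $x_{i,m}=\mathbf 1(m\in J_i)$. So one of its $M\times M$ minors is a non-zero polynomial in the $x_{i,m}$ over $\mathcal Q_{\Gamma_0}$. It remains non-zero at the algebraically independent values $x_{i,m}=S^{v_{i,m}}$. $\square$

**Lemma 2.** *Let $F$ be a field of characteristic zero, and let $L=F(X_1,\dots,X_N)$ be a rational function field. Let $\omega_1,\dots,\omega_M$ span $F^\rho$, with rank function satisfying $|J|<n\operatorname{rk}(J)$ for all non-empty $J\subseteq[M]$. For $i\in[n]$ and $m\in[M]$, let*

$$x_{i,m}\in F^\times X^{\nu_{i,m}},\qquad y_{i,m}\in F^\times X^{\mu_{i,m}},$$

*where $\nu_{i,m},\mu_{i,m}\in\mathbb Z^N$ and the $nM$ vectors $\nu_{i,m}$ are linearly independent. Suppose that $g_1,\dots,g_M\in L$ satisfy*

$$\sum_my_{i,m}g_m\omega_m=\sum_mx_{i,m}\omega_m,\qquad i\in[n].\tag{7}$$

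*Then there are permutations $\pi_i$ with $y_{i,m}g_m\omega_m=x_{i,\pi_i(m)}\omega_{\pi_i(m)}$ for all $i$ and $m$.*

*Proof.* The rank condition implies that $n\ge2$ and that no $\omega_m$ is zero. We write $e$ for a pair $(i,m)$.

*Step 1: a linear identity.* Consider the $M$ equations

$$\sum_i(c_i^\top\omega_m)\,y_{i,m}=0,\qquad m\in[M],\tag{8}$$

in the unknown $c=(c_1,\dots,c_n)\in(L^\rho)^n$. The solution space has dimension $k\ge n\rho-M$. Let $c$ be the linear combination of a basis of solutions whose coefficients are $k$ new indeterminates. Then $L(c)$ has transcendence degree $k$ over $L$. Define

$$b_{i,m}\equiv c_i^\top\omega_m,\qquad p_{i,m}\equiv b_{i,m}x_{i,m},\qquad q_{i,m}\equiv b_{i,m}y_{i,m}g_m.$$

By (8), $\sum_iq_{i,m}=0$ for every $m$.

Apply each derivation $X_j\,\partial/\partial X_j$ to (7), then multiply by $c_i^\top$ and sum over $i$. The terms containing derivatives of the $g_m$ vanish by (8). What remains is

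$$\sum_ep_e\nu_e=\sum_eq_e\mu_e.\tag{9}$$

Since the $\nu_e$ are independent, every $p_e$ is a rational linear combination of the $q$'s.

*Step 2: counting transcendence degrees.* Let $Z_i\equiv\{m:b_{i,m}=0\}$, $Z\equiv\bigcap_iZ_i$ and $\mathcal E\equiv\{e:b_e\ne0\}$. Let $d$ be the transcendence degree of $F(q,c)$ over $F$.

This field contains $x_e=p_e/b_e$ for every $e\in\mathcal E$. These elements lie in $L$ and are algebraically independent over $F$. Since $L(c)$ has transcendence degree $k$ over $L$,

$$d\ge|\mathcal E|+k\ge|\mathcal E|+n\rho-M.$$

For an upper bound, note that $q_e=0$ outside $\mathcal E$. Each column $m\notin Z$ meets $\mathcal E$, and its zero sum eliminates one more $q_e$. Also, $c_i$ satisfies $\operatorname{rk}(Z_i)$ independent linear equations over $F$. Hence

$$d\le|\mathcal E|-(M-|Z|)+n\rho-\sum_i\operatorname{rk}(Z_i).$$

The two bounds give $n\operatorname{rk}(Z)\le\sum_i\operatorname{rk}(Z_i)\le|Z|$. The rank condition forces $Z=\emptyset$, and then every $Z_i$ is empty. Therefore $d=(n-1)M+n\rho$.

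The field $F(q,c)$ is generated by the $q_{i,m}$ with $i<n$ and the entries of $c$. There are exactly $d$ of these, so they are algebraically independent over $F$. In particular, no $g_m$ is zero.

*Step 3: unique factorization.* Regard these generators as the variables of a polynomial ring. Each $b_e$ is a non-zero linear form in the $c$-variables. Each $p_e$ and $q_e$ is a non-zero rational linear form in the $q$-variables. We view the latter as forms on the space $H$ of rational $n\times M$ matrices with zero column sums, so that $q_e(\tau)=\tau_e$.

Take $\tau\in H$ such that all $\tau_e$ and $p_e(\tau)$ are integers. Every element of $H$ has a non-zero multiple of this kind. By (9), the monomials $\prod_ex_e^{p_e(\tau)}$ and $\prod_ey_e^{\tau_e}$ have the same exponent. Substitute $x_e=p_e/b_e$ and $y_{i,m}=q_{i,m}/(b_{i,m}g_m)$. The $g_m$ cancel because $\tau\in H$, and we obtain

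$$\prod_ep_e^{\,p_e(\tau)}\;q_e^{-\tau_e}\;b_e^{\,\tau_e-p_e(\tau)}\in F^\times.$$

By unique factorization, the exponents within each class of proportional linear forms sum to zero. This holds for every such $\tau$, so it gives identities between forms on $H$.

Two forms $b_{i,m}$ and $b_{i',l}$ are proportional exactly when $i=i'$ and $\omega_m,\omega_l$ are proportional. Thus, for every $i$ and every class $B\subseteq[M]$ of proportional $\omega$'s,

$$\sum_{m\in B}p_{i,m}=\sum_{m\in B}q_{i,m}.\tag{10}$$

Writing $\sim$ for proportionality, we likewise have, for every $e$,

$$\sum_{e':\,p_{e'}\sim q_e}p_{e'}=\sum_{e':\,q_{e'}\sim q_e}q_{e'}.\tag{11}$$

*Step 4: matching the terms.* If $n=2$, the rank condition makes every class $B$ a singleton, and (10) gives $p_e=q_e$.

If $n\ge3$, the $nM$ forms $q_e$ are pairwise non-proportional, so the right side of (11) is $q_e$. Each $q_e$ is therefore proportional to at least one of the $nM$ forms $p_{e'}$. By counting, it is proportional to exactly one, and by (11) it equals that one. The left side of (10) is thus a sum of $|B|$ of the forms $q_e$. Different columns involve disjoint sets of variables. So each column $m\in B$ must supply at least one summand, hence exactly one, and that summand equals $q_{i,m}$.

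In both cases $q_{i,m}=p_{i,\pi_i(m)}$ for a permutation $\pi_i$ that preserves the classes. Write $\omega_{\pi_i(m)}=\beta\omega_m$ with $\beta\in F^\times$. Then $b_{i,\pi_i(m)}=\beta b_{i,m}$, so $y_{i,m}g_m=\beta x_{i,\pi_i(m)}$. Multiplying by $\omega_m$ completes the proof. $\square$

**Lemma 3.** *Let $n>\kappa$, and fix non-zero $h_{i,m}\in L^2(\mathbb R)$. There is a finite union $\mathcal H$ of affine hyperplanes in $\mathbb R^{n\times M}$ with the following property. If $\mathbf v\notin\mathcal H$, then every solution $(\mathbf u,\mathbf g)\in\mathbb R^{n\times M}\times\mathcal U^M$ of (4) satisfies (5) for some permutations $\pi_i$.*

*Proof.* Let $\mathcal U_0$ be the $\mathcal Q$-span of the $h_{i,m}$. Choose a basis $\epsilon_1,\dots,\epsilon_D$ of $\mathcal U_0$, scaled so that all $h_{i,m}$ have coordinates in $\mathcal A$. Let $\Gamma$ be the $\mathbb Q$-span of $\Gamma_0$ and the finitely many shifts in these coordinates.

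*Step 1: independent latencies.* Suppose that the entries of $\mathbf v$ are independent modulo $\Gamma$, and that $\mathbf g\in\mathcal U_0^M$ solves (4). The entries of $\mathbf u$ and $\mathbf v$, together with the finitely many shifts in the coordinates of $\mathbf g$, generate a free abelian subgroup of $\mathbb R/\Gamma$. Lift a basis of it to $s_1,\dots,s_N\in\mathbb R$.

Treat $\epsilon_1,\dots,\epsilon_D$ as indeterminates, and put $F=\mathcal Q_\Gamma(\epsilon_1,\dots,\epsilon_D)$ and $X_j=S^{s_j}$. Lemma 2 applies with $x_{i,m}=S^{v_{i,m}}h_{i,m}$ and $y_{i,m}=S^{u_{i,m}}$, and it gives (5). For this $\mathbf u$, the linear system (4) thus has only finitely many solutions in $\mathcal U_0^M$. Hence $\mathbf E(\mathbf u)$ has rank $M$.

*Step 2: finitely many hyperplanes.* Call $(\mathbf v,\mathbf u)$ *bad* if (4) is solvable in $\mathcal U_0^M$ and at least one of the following holds:

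- $\mathbf E(\mathbf u)$ has rank less than $M$;
- (5) is unsolvable in $\mathcal U_0^M$ for every choice of permutations.

By Step 1, no bad pair has $\mathbf v$ independent modulo $\Gamma$.

In coordinates, badness is determined by the ranks of finitely many coefficient and augmented matrices. Each of their minors is a finite sum $\sum_\ell c_\ell S^{\ell(\mathbf v,\mathbf u)}$, with fixed real coefficients and fixed affine functions $\ell$. Whether it vanishes depends only on which of these affine functions take equal values. The bad set is therefore a finite union of cells, each defined by one pattern of equalities and non-equalities. Each cell is relatively open in an affine subspace.

Suppose that the subspace of a non-empty bad cell projected onto the whole $\mathbf v$-space. Then the projection of the cell would be open, and would contain a point independent modulo $\Gamma$. This is impossible, so each bad cell projects into a hyperplane. Let $\mathcal H$ be the union of these hyperplanes.

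Now let $\mathbf v\notin\mathcal H$, and let $\mathbf g\in\mathcal U^M$ solve (4). A linear projection of $\mathcal U$ onto $\mathcal U_0$ gives a solution in $\mathcal U_0^M$. Since the pair is not bad, $\mathbf E(\mathbf u)$ has rank $M$ and some system (5) has a solution. That solution also solves (4), so it equals $\mathbf g$. $\square$

**Lemma 4.** *Let $n\ge\max(\kappa,2)$, and if $n=2$ suppose that no two distinct stimuli are locked. Let the entries of $\mathbf v$ be independent modulo $\Gamma_0$. Let $h_{i,m}=f^*_{z^*_i,m}$, where $\mathbf z^*\in[K]^n$ is arbitrary and $(f^*_{k,m})$ is saturated. If $\mathbf u\in\mathbb R^{n\times M}$ and $\mathbf g\in\mathcal F^M$ satisfy (4), then $z_1^*=\dots=z_n^*$ and (5) holds for some permutations.*

*Proof. Step 1: removing denominators.* The $f^*_{k,m}$ are linearly independent over $\mathcal Q$. Indeed, by saturation the coefficients of any relation over $\mathcal A$ are divisible by every power of $1-S^1$. Their symbols then vanish to infinite order at zero, so they are zero.

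Write (4) as $\mathbf E(\mathbf u)\mathbf g=\mathbf D\mathbf f^*$. Here $\mathbf D$ has entry $\mathbf 1(z_i^*=k)S^{v_{i,m}+w_{r,m}}$ in row $(i,r)$ and column $(k,m)$. Applying linear functionals dual to the $f^*_{k,m}$ gives $\mathbf D=\mathbf E(\mathbf u)\mathbf B$ for a matrix $\mathbf B$ over $\mathcal Q$.

Each column of $\mathbf E(\mathbf v)$ is a sum of columns of $\mathbf D$. By Lemma 1, $\mathbf E(\mathbf u)$ therefore has rank $M$, and so $\mathbf g=\mathbf B\mathbf f^*$. Clearing denominators and using saturation shows that all entries of $\mathbf B$ lie in $\mathcal A$.

We may now evaluate the symbols in $\mathbf D=\mathbf E(\mathbf u)\mathbf B$ at $\xi=0$. All rows of $\mathbf E(\mathbf u)$ become equal, hence so do all rows of $\mathbf D$. Thus $z_i^*$ does not depend on $i$.

Put $\bar v_{i,m}\equiv v_{i,m}-v_{1,m}$ and $\bar u_{i,m}\equiv u_{i,m}-u_{1,m}$. Keeping the columns of this one cluster and absorbing shifts into $\mathbf B$, we obtain $B_{m,l}\in\mathcal A$ with

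$$S^{\bar v_{i,l}}\omega_l=\sum_mS^{\bar u_{i,m}}B_{m,l}\,\omega_m,\qquad i\in[n],\ l\in[M].\tag{12}$$

*Step 2: integer relations.* For $i\ne i'$, let $G$ be the additive group generated by the numbers $\bar u_{i,m}-\bar u_{i',m}$, $m\in[M]$. Reducing shifts modulo $G$ is a ring homomorphism from $\mathcal A$ to the group algebra of $\mathbb R/G$. It makes the right sides of (12) equal for $i$ and $i'$. Hence

$$\bar v_{i,l}-\bar v_{i',l}\in G.\tag{13}$$

Taking $i'=1$ gives $\bar v_{i,l}=\sum_mC^{(i)}_{l,m}\bar u_{i,m}$ for $i\ge2$, with integer matrices $C^{(i)}$. The $(n-1)M$ numbers on the left are independent modulo $\Gamma_0$. So the $(n-1)M$ numbers $\bar u_{i,m}$ are independent modulo $\Gamma_0$ as well, and each $C^{(i)}$ is non-singular. Comparing coefficients in (13) for $i,i'\ge2$ shows that all $C^{(i)}$ equal one matrix $C$.

*Step 3: $C$ is a permutation matrix.* Choose any positive numbers $y_{i,m}$ for $i\ge2$, and put $y_{1,m}=1$. By independence there are $\mathbb Q$-linear maps $\Pi,\ell:\mathbb R\to\mathbb R$ such that

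$$\Pi(s)=s,\quad\ell(s)=0\quad(s\in\Gamma_0),\qquad\Pi(\bar u_{i,m})=0,\quad\ell(\bar u_{i,m})=\log y_{i,m}.$$

The rule $\sigma(S^s)\equiv e^{\ell(s)}S^{\Pi(s)}$ defines a ring endomorphism of $\mathcal A$ that fixes every $\omega_m$. Applied to (12), it gives

$$\Big(\prod_my_{i,m}^{C_{l,m}}\Big)\omega_l=\sum_my_{i,m}\,\sigma(B_{m,l})\,\omega_m.\tag{14}$$

First take $y_{i,m}=2$ for all $i\ge2$ and all $m$. Comparing $i=2$ with $i=1$ gives $\sum_mC_{l,m}=1$.

Next fix $m$. Take $y_{i,m}=y_i\ne1$ for $i\ge2$, and set all other entries to one. Subtracting the equation for $i=1$ from (14) gives

$$\frac{y_i^{C_{l,m}}-1}{y_i-1}\,\omega_l=\sigma(B_{m,l})\,\omega_m,\qquad i\ge2.\tag{15}$$

So $C_{l,m}\ne0$ only if $l$ and $m$ are locked. If no two distinct stimuli are locked, $C$ is therefore the identity. If $n\ge3$, take $y_2=2$ and $y_3=4$ in (15). This yields $3(2^{C_{l,m}}-1)=4^{C_{l,m}}-1$, so $C_{l,m}\in\{0,1\}$. Since $C$ is non-singular with unit row sums, it is a permutation matrix.

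In either case there is an admissible $\pi$ with $\bar u_{i,m}=\bar v_{i,\pi(m)}$ for all $i$ and $m$. Write $\omega_{\pi(m)}=S^{\delta_m}\omega_m$. The functions

$$\tilde g_m\equiv S^{v_{1,\pi(m)}-u_{1,m}+\delta_m}h_{1,\pi(m)}$$

satisfy (5) with $\pi_i=\pi$, and hence (4). As $\mathbf E(\mathbf u)$ has rank $M$, we conclude that $\mathbf g=\tilde{\mathbf g}$. $\square$

**Lemma 5.** *(i) Let $h_\alpha=\phi_\alpha\mathbf 1_{(0,\infty)}\in\mathcal F$ for $\alpha\in[d]$, where $\phi_\alpha\in C^\infty(\mathbb R)$. If the sequences $(\phi_\alpha^{(k)}(0))_{k\ge0}$ are linearly independent over $\mathbb R$, then $(h_\alpha)$ is saturated.*

*(ii) The saturated families form a dense $G_\delta$ subset of $\mathcal F^d$ in the $L^2$ topology.*

*Proof.* Any non-zero $\Delta\in\mathcal A$ can be written as $cS^s(1-Q)$, where all shifts in $Q$ are positive. If $\Delta g=h$, then for every $j\ge1$,

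$$g=c^{-1}S^{-s}(1+Q+\dots+Q^{j-1})h+Q^jg.\tag{16}$$

(i) Call a function piecewise smooth if it is smooth outside a finite set and all its derivatives have finite one-sided limits. Suppose that $\Delta g=h\equiv\sum_\alpha P_\alpha h_\alpha$, with $g$ compactly supported. For large $j$, the last term of (16) vanishes on a neighborhood of the support of $g$. Hence $g$ is piecewise smooth.

On piecewise smooth functions, the maps

$$D_kf\equiv\sum_s\{f^{(k)}(s+)-f^{(k)}(s-)\}S^s\in\mathcal A$$

are $\mathcal A$-linear. Therefore $\Delta\,D_kg=\sum_\alpha\phi_\alpha^{(k)}(0)P_\alpha$ for every $k$. The vectors $(\phi_\alpha^{(k)}(0))_{\alpha\in[d]}$ span $\mathbb R^d$ as $k$ varies, so $\Delta$ divides every $P_\alpha$.

(ii) Let $\chi$ be smooth, equal to one near zero, and supported in $(-T_0,T_0)$. Take any family in $C_c^\infty(0,T_0)$, and add $\epsilon t^\alpha\chi(t)\mathbf 1(t>0)$ to its $\alpha$-th member. By (i), the result is saturated for every $\epsilon\neq0$. This proves density.

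It remains to show that the non-saturated families form a countable union of closed sets. Describe $(\Delta,P_1,\dots,P_d)$ by a list of coefficients and shifts. Let $\mathcal T_k$ be the compact set of lists such that:

- each operator has at most $k$ terms, with coefficients and shifts in $[-k,k]$;
- $\Delta$ has a coefficient of modulus at least $1/k$ whose shift precedes all its other shifts by at least $1/k$.

Every tuple with $\Delta\ne0$ occurs in some $\mathcal T_k$.

Suppose that $\Delta$ divides $P_\alpha$ for a list in $\mathcal T_k$. Extreme shifts add under multiplication, so the shifts of the quotient lie in $[-2k,2k]$. Formula (16), used in $\mathcal A$ with $j=4k^2+1$, bounds the number of terms and the coefficients of the quotient in terms of $k$. By passing to convergent subsequences of quotients, we see that the lists for which $\Delta$ divides every $P_\alpha$ form a closed subset of $\mathcal T_k$. Its complement is thus a countable union of compact sets.

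Fix one of these compact sets and an integer $j$. Consider the families $(h_\alpha)$ for which $\Delta g=\sum_\alpha P_\alpha h_\alpha$ holds with some list in that set and some $g$ supported in $[-j,j]$ with $\|g\|\le j$. They form a closed set, because such $g$ form a weakly sequentially compact set and shifts are strongly continuous on $L^2(\mathbb R)$. The union of these countably many closed sets is exactly the set of non-saturated families. $\square$
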